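# How Large Can the Optimal Bandwidth of a Kernel Density Estimator Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reference rules, and Hjort's semiparametric corrections of them, choose a bandwidth by inserting a model for the density of $X_1-X_2$ in the exact MISE. To see how far upwards such corrections may need to go, we study $H_n$, the supremum of the exact MISE-optimal bandwidth over square integrable densities with unit variance. Terrell's maximal smoothing bandwidth $h_T$ solves the same problem for the asymptotic MISE.

For symmetric unimodal kernels with finite variance and Fourier transform $O(t^{-\alpha})$, $\alpha>1$, we show that $H_n/h_T$ tends to a constant given by a linear programme. The constant is 1 exactly when the transform is monotone on $(0,\infty)$, and it exceeds 1.1 for the Epanechnikov kernel. For the uniform kernel, $(H_n/h_T)^5\sim\{64/(5\pi)\}\log n$. In dimension $d\ge5$, with identity covariance, a scalar bandwidth and the spherical Epanechnikov kernel, the order of $H_n$ lies between $n^{-1/(2d)}$ and $n^{-1/(2d+1)}$, whereas that of $h_T$ is $n^{-1/(d+4)}$. The extremal densities depend on $n$.

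*Key words: bandwidth selection, difference density, exact MISE, lattices, maximal smoothing, reference rules*

## 1. Background, motivation and summary

Let $X_1,\dots,X_n$ be a sample from a square integrable density $f$ on $\mathbb R^d$, with $d=1$ as the main case. Estimate $f$ by $n^{-1}\sum_iK_h(x-X_i)$, where $K_h(u)=h^{-d}K(u/h)$. Write $R(p)=\int p^2$, and let $g$ be the density of $X_1-X_2$. Hjort (1999) bases a family of bandwidth selectors on the identity
$$\mathrm{MISE}(h)=\frac{R(K)}{nh^d}+\int\{(1-n^{-1})K*K-2K\}(v)\,g(hv)\,dv+g(0).\tag{1.1}$$
A normal model for $g$ gives a finite-sample normal reference rule, and Hermite expansions give corrections to it. Rough densities call for downward corrections of any size. We ask how large the upward ones can be.

Call $h$ *optimal* for $f$ if it is a global minimiser of (1.1). Let $\mathcal F$ be the class of square integrable densities with identity covariance matrix, and put
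$$H_n=\sup\{h: h\text{ is optimal for some }f\in\mathcal F\}.$$

The classical answer is the maximal smoothing principle of Terrell and Scott (1985) and Terrell (1990). With $k_2=\int u_1^2K(u)\,du$, the minimiser of the asymptotic MISE never exceeds
$$h_T=\Big\{\frac{d\,R(K)}{k_2^2R_*n}\Big\}^{1/(d+4)},\qquad R_*=\inf_{f\in\mathcal F}R(\Delta f).$$
For $d=1$ Terrell shows that $R_*=35/243$, so $h_T$ is 1.080 times the large-sample normal reference bandwidth. It is commonly used as the upper end of a bandwidth search.

Hjort's Table 1 shows that the normal density itself has optimal bandwidth above $h_T$ for very small $n$, an effect that disappears as $n$ grows. Marron and Wand (1992) and Byholt and Hjort (1996) compute exact optimal bandwidths for particular densities. Chacón, Montanero, Nogales and Pérez (2007) treat their existence and limits for fixed $f$. Hjort and Ushakov (1999) give finite-sample bounds for the value of the MISE. We know of no earlier bound on its minimiser that is uniform over $\mathcal F$.

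Section 2 develops the tools. Section 3 finds the limit of $H_n/h_T$ for spherical unimodal kernels with quickly decreasing transforms. Section 4 finds the exact logarithmic growth of this ratio for the uniform kernel on the line. Section 5 shows that it grows like a power of $n$ for the spherical uniform and Epanechnikov kernels when $d\ge5$. Comments follow in Section 6, and the longer proofs are in the Appendix.

## 2. The exact MISE on the frequency scale

Throughout, $K$ is a bounded probability density, a non-increasing function of $|u|$, with $k_2<\infty$. Its Fourier transform is written $\kappa(|t|)$. We assume one of the following.

**(K1)** $\kappa(t)=O(t^{-\alpha})$ for some $\alpha>d$.

**(K2)** $K(u)\propto(1-|u|^2)^\nu$ on the unit ball, with $\nu\in\{0,1\}$ and $\alpha=\nu+(d+1)/2\le d$.

Under (K2), the usual Bessel asymptotics give
$$\kappa(t)=At^{-\alpha}\cos(t-\pi\alpha/2)+O(t^{-\alpha-1}),\qquad A>0.\tag{2.1}$$
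Positive constants $c,C$ may depend on $K$ and on quantities held fixed, but never on $n$ or $f$. Put
$$\beta=(1-\kappa)^2,\qquad W=1-\beta=2\kappa-\kappa^2.$$
Then $c\min(1,t^4)\le\beta(t)\le\frac14k_2^2t^4$, and $\beta(t)\sim\frac14k_2^2t^4$ at zero.

*2.1. Rescaling.* The transform $\hat g$ is the squared modulus of the characteristic function of $f$. Hence $\max(0,1-|t|^2)\le\hat g(t)\le1$ for $f\in\mathcal F$. Given a bandwidth $h_0$, let $\mu$ be the image of the measure
$$\frac{nh_0^d}{R(K)}\,(2\pi)^{-d}\hat g(t)\,dt$$
under $t\mapsto h_0|t|$. The Fourier form of (1.1), which goes back to Watson and Leadbetter (1963), reads
$$\frac{nh_0^d}{R(K)}\mathrm{MISE}(bh_0)=b^{-d}+\int\beta(bt)\,d\mu-\frac1n\int\kappa(bt)^2\,d\mu.\tag{2.2}$$
If $h_0$ is optimal, it follows that
$$\int\{W(bt)-W(t)\}\,d\mu\le b^{-d}-1+\zeta\quad\text{for all }b>0,\tag{2.3}$$
where $\zeta=n^{-1}\int\kappa^2\,d\mu\le1$.

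*2.2. A random competitor.* Since $W$ may change sign, (2.3) does not bound $\mu$ directly. A suitable average over $b$ does.

**Lemma 1.** *Let $S>0$ have density proportional to $s^{d-1+\delta}e^{-s^2/2}$, and put $\Psi(t)=\mathrm E\,W(St)$. For each sufficiently small $\delta>0$,*
$$\Psi(t)\ge c(1+t)^{-d-\delta},\qquad 1-\Psi(t)\le Ct^4,\qquad \tau:=\mathrm E\,S^{-d}<\infty.$$

The proof is in A.1. Fix such a $\delta$, with $\delta<\alpha-d$ under (K1). Replacing $b$ by $bS$ in (2.3) and taking expectations gives
$$\int\{\Psi(bt)-W(t)\}\,d\mu\le\tau b^{-d}\quad\text{for all }b>0.\tag{2.4}$$

**Lemma 2.** *For $n\ge n_0(K)$, every $f\in\mathcal F$ has an optimal bandwidth. Any optimal $h_0$ satisfies $h_0\le C$ and, with $D=\int_{(0,1]}\beta\,d\mu$,*
$$D\ge cnh_0^{d+4},\qquad\mu(0,1]\le CD/h_0^4.\tag{2.5}$$
*Along any sequence of densities in $\mathcal F$ with $h_0\to0$, and for each $\varepsilon>0$,*
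$$\int_{(0,\varepsilon]}\beta\,d\mu\ge\{1-o(1)\}\,\frac d4\,(h_0/h_T)^{d+4}.\tag{2.6}$$

*Proof.* Consider $\mathrm{MISE}(h)-g(0)$. Its mean at $h=S$ is at most
$$\tau R(K)/n-(2\pi)^{-d}\int\Psi(|t|)\hat g(t)\,dt,$$
which is below $-c$ for large $n$. The function is continuous, tends to infinity as $h\to0$, and is at least $-2h^{-d}\sup K$. So it has a minimiser, and all minimisers are bounded by a constant.

The first part of (2.5) follows from $\hat g\ge1-|t|^2$. For the second, $\mu(0,h_0]\le Cnh_0^d\le CD/h_0^4$, while $\beta\ge ch_0^4$ on $(h_0,1]$.

For (2.6), centre the densities and pass to a weakly convergent subsequence. The limit law has covariance at most the identity; let $\varphi$ be its characteristic function. By Fatou's lemma it suffices to show that $(2\pi)^{-d}\int|t|^4|\varphi|^2\ge R_*$. If the integral is finite, the law has a square integrable density. Adding an independent normal vector then brings it into $\mathcal F$ without increasing $|\varphi|$. ∎

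*2.3. Adding ripples.* Let $0<\theta<1$. There is an $f_0\in\mathcal F$ with compactly supported transform and $R(\Delta f_0)\le R_*/\theta$: convolve a near-minimiser with a narrow, radial, band-limited Schwartz density, and rescale. Given frequencies $t_j>0$, masses $m_j\ge0$ and signs $\epsilon_j$, put
$$f(x)=f_0(x)\Big\{1+\sum_j\epsilon_jc_j\cos(t_jx_1/h_0)\Big\},\qquad c_j=\Big\{\frac{2m_jR(K)}{nh_0^dR(f_0)}\Big\}^{1/2}.\tag{2.7}$$

Suppose that the factor multiplying $f_0$ is non-negative, that the $t_j$ stay a fixed distance from each other and from zero, and that $h_0$ is small. The shifted copies of $\hat f_0$ then have disjoint supports. Hence $f\in\mathcal F$, and
$$\mu=\mu_0+\sum_jm_j\,\mathrm{law}(|t_je_1+h_0U|).\tag{2.8}$$
Here $\mu_0$ is the measure belonging to $f_0$, and $U$ is a bounded random vector with density proportional to $|\hat f_0|^2$. Uniformly in $b\le1$, as $h_0\to0$,
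$$\int\beta(bt)\,d\mu_0=a_0b^4\{1+o(1)\},\qquad a_0=\frac{R(\Delta f_0)}{R_*}\,\frac d4\,(h_0/h_T)^{d+4}.\tag{2.9}$$

## 3. Kernels with quickly decreasing transforms

Let $K$ satisfy (K1). Consider measures $\mu$ on $(0,\infty)$ with $\int_{(0,1]}t^4\,d\mu<\infty$ and $\mu(1,T]=O(T^d)$. Call a pair $(a,\mu)$ *feasible* if
$$a(1-b^4)+\int\{W(bt)-W(t)\}\,d\mu(t)\le b^{-d}-1\quad\text{for all }0<b<1.\tag{3.1}$$
Let $a_K$ be the supremum of $a$ over feasible pairs, and put $\Lambda(K)=(4a_K/d)^{1/(d+4)}$.

**Theorem 1.** *Under (K1), $1\le\Lambda(K)<\infty$ and $H_n/h_T\to\Lambda(K)$. Moreover, $\Lambda(K)=1$ if and only if $\kappa$ is non-increasing on $(0,\infty)$. For the Epanechnikov kernel on the line, $\Lambda(K)\ge1.64^{1/5}>1.1$.*

*3.1. Proof of the upper bound.* Let $h_0$ be optimal, and put $\omega(t)=\min(t^4,t^{-d-\delta})$. By Lemma 1 there is a $t_1$ such that $\Psi(bt)\ge2|W(t)|$ for all $t\ge t_1$ and $b\le1$. For $t\le t_1$ we have $\Psi(bt)-W(t)\ge\beta(t)-Cb^4t^4$. A small fixed $b$ therefore gives $\Psi(bt)-W(t)\ge c\,\omega(t)$ everywhere, and (2.4) yields
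$$\int\omega\,d\mu\le C.$$

This has three consequences. First, $h_0\le Ch_T$, by (2.5). Second, (2.4) with $b=1/T$ gives $\mu(1,T]\le CT^d$. Third, splitting the integral that defines $\zeta$ at $t=\varepsilon$ gives $\zeta\le C\varepsilon^d+C_\varepsilon/n$, so that $\zeta\to0$.

Take a sequence of sample sizes and densities along which $h_0/h_T$ tends to $\ell=\limsup H_n/h_T<\infty$. Along a subsequence, the measures $\omega\,d\mu$ converge weakly on $[0,\infty]$. Write the limit on $(0,\infty)$ as $\omega\,d\mu_\infty$, and its atom at zero as $4a/k_2^2$.

The function $\{W(bt)-W(t)\}/\omega(t)$ extends continuously to $[0,\infty]$, with value $\frac14k_2^2(1-b^4)$ at zero and value 0 at infinity. So (2.3) shows that $(a,\mu_\infty)$ is feasible. By (2.6), $a\ge(d/4)\ell^{d+4}$. Hence $\ell\le\Lambda(K)$.

*3.2. Proof of the lower bound.* Let $(a,\mu)$ be feasible, with $a>0$. We first show that $\mu$ can be made finitely supported, at the price of adding $\varepsilon b^{-d}$ to the right side of (3.1), for any $\varepsilon>0$.

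Removing the mass on a short interval $(0,t_0]$ changes the integral by at most $C\int_{(0,t_0]}t^4\,d\mu$. After this, $\mu(0,T]\le CT^d$ for all $T>0$, and a dyadic summation gives
$$\int|W(bt)|\,(1+|\log bt|)\,d\mu\le Cb^{-d}.$$
Now multiply $\mu$ by $w(t)=\min\{1,(2-\log t/\log T)_+\}$, with $T$ large. Since $|w(t)-w(1/b)|\le|\log bt|/\log T$,
$$\int W(bt)w(t)\,d\mu=w(1/b)\int W(bt)\,d\mu+O(b^{-d}/\log T).$$
For $1/T\le b\le1$ we have $w(1/b)=1$. For $b<1/T$ the first term on the right is at most $b^{-d}+C$, and constants are $O(T^{-d}b^{-d})$. So the price is as small as we wish. The measure now has compact support, and it can be discretised by uniform continuity of $W$.

Fix $\theta<1$, take $\varepsilon$ small in terms of $\theta$, and multiply the resulting inequality by $\theta$. We obtain a finite sum $\mu'=\sum m_j\delta_{t_j}$ with
$$\theta a(1-b^4)+\int\{W(bt)-W(t)\}\,d\mu'\le b^{-d}-1-c_\theta\quad\text{for }0<b\le\theta,\tag{3.2}$$
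where $c_\theta>0$.

Define $h_0$ by $(d/4)(h_0/h_T)^{d+4}=\theta^2a$, so that $a_0\le\theta a$. Take $f$ as in (2.7), which is allowed since $c_j\to0$. The last term of (2.2) is $O(h_0^d)$. By (2.8), (2.9) and (3.2), uniformly in $b\le\theta$,
$$\frac{nh_0^d}{R(K)}\{\mathrm{MISE}(bh_0)-\mathrm{MISE}(h_0)\}\ge c_\theta-o(1).\tag{3.3}$$
All optimal bandwidths for $f$ therefore exceed $\theta h_0$ when $n$ is large. This proves $\liminf H_n/h_T\ge\Lambda(K)$, and shows that $\Lambda(K)$ is finite.

*3.3. When is the constant equal to one?* The pair $(d/4,0)$ is feasible. If $\kappa$ is non-increasing, then so is $W$, and the integral in (3.1) is non-negative. Letting $b\uparrow1$ then gives $a\le d/4$.

Otherwise $W'(t)>0$ for some $t>0$. Take $\mu=\varepsilon\delta_t$ and $a=d/4+\varepsilon tW'(t)/8$. On an interval $[b_1,1)$ not depending on $\varepsilon$, the two terms in $\varepsilon$ on the left of (3.1) have a non-positive sum. On $(0,b_1]$ the inequality for $(d/4,0)$ holds with a fixed margin. So the pair is feasible for small $\varepsilon$, and $\Lambda(K)>1$. The numerical bound is checked in A.2. ∎

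**Remark.** In the example above, $f/f_0\to1$ uniformly and $R(\Delta f)$ stays bounded. The ripples increase $R(\Delta f)$, yet when $a_0>d/4$ they also increase the optimal bandwidth. A rule that aims at $g^{(4)}(0)=R(f'')$ then corrects in the wrong direction.

## 4. The uniform kernel

Under (K2), frequencies far above $1/h_0$ matter. What eventually limits their effect is that $g$ is non-negative. The following bound is proved in A.3.

**Proposition.** *Assume (K2). Fix $0<\eta<\frac12$ and $B>1$, and put*
$$\rho=2\sup_tt^\alpha|\kappa(t)|\Big/\int_{1/B}^B\Psi(u)u^{\alpha-1}\,du.$$
*There is a constant $C_1$ such that, for $n\ge n_0$, any $f\in\mathcal F$ and any optimal $h_0$, the number $T=C_1h_0^{-4/(\nu+1)}$ is at least 1 and*
$$(1-2\eta)D\le\tau\rho\int_{1/T}^1b^{\alpha-d-1}\,db+CT^{d-\alpha}.\tag{4.1}$$

**Theorem 2.** *For $d=1$ and the uniform kernel,*
$$(H_n/h_T)^5\sim\frac{64}{5\pi}\log n.$$

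*4.1. Proof of the upper bound.* Here $\kappa(t)=(\sin t)/t$, $\alpha=1$ and $\nu=0$. By (2.5) and (4.1), $nh_0^5\le C\log(C/h_0)$, so $h_0\to0$. We may assume $h_0\ge h_T$, and then $\log T\le\frac45\log n+O(1)$.

The non-negative function $\Psi$ is the transform of $\mathrm E\,(2K-K*K)_S$. That function is bounded, and it is continuous at zero with value $\tau/2$. Fourier inversion gives $\int_0^\infty\Psi=\pi\tau/2$, so $\tau\rho\to4/\pi$ as $B\to\infty$. Since $\eta$ and $B$ are arbitrary, (2.6) and (4.1) give
$$\tfrac14(h_0/h_T)^5\le\{1+o(1)\}\,\frac{16}{5\pi}\log n.$$

*4.2. Proof of the lower bound.* We place a ripple near each of the first $n^{4/5-o(1)}$ peaks of $\kappa$. These ripples all favour $h_0$, while their oscillating effects cancel at smaller bandwidths.

Fix $\theta<1$ and a large integer $L$. Write $\lambda_n=\{16/(5\pi)\}\log n$, and define $h_0$ by $\frac14(h_0/h_T)^5=\theta^3\lambda_n$. Then $a_0\le\theta^2\lambda_n$. Put
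$$J_l=2^l\lfloor n^{4/5}/\log n\rfloor,\qquad t_j=2\pi(j+\tfrac14),\qquad m_j=\frac{4\theta}L\sum_{l=1}^L1\{j\le J_l\}\quad(j\ge1).$$

Use the Rudin–Shapiro signs, for which $|\sum_{j\le N}\epsilon_je^{ijx}|\le5\sqrt N$ for all $N$ and $x$ (Rudin, 1959). The $c_j$ are non-increasing, so partial summation bounds the sum in (2.7) by $5c_1J_L^{1/2}$, which tends to zero. Thus $f\in\mathcal F$, and the last term of (2.2) tends to zero.

At $b=1$ we have $\kappa(t_j+h_0U)=\cos(h_0U)/(t_j+h_0U)$, and hence
$$\sum_jm_jW(t_j+h_0U)=\{1+o(1)\}\frac{4\theta}\pi\log J_1=\{\theta+o(1)\}\lambda_n.\tag{4.2}$$

For $b\le\theta$, write $b(t_j+h_0U)=x(j+v)$, with $x=2\pi b$ and $0\le v\le1$. Put $\Sigma_N=\sum_{j\le N}W(x(j+v))$. Partial sums of $\sin(x(j+v))$ are bounded by $1/\sin(x/2)\le C/x$. Therefore
$$|\Sigma_\infty-\Sigma_N|\le C/(x^2N).$$
Together with a Riemann sum approximation, this shows that $x\Sigma_\infty\to\int_0^\infty W=\pi/2$ as $x\to0$, uniformly in $v$. It also shows that $\Sigma_\infty$ is bounded for $x$ away from zero. Since in addition $\Sigma_N\le N$, we get, for any $\varepsilon>0$,
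$$x\Sigma_N\le(1+\varepsilon)\pi/2+C_\varepsilon x+C\min\{xN,1/(xN)\}.$$
The last term averages to $O(1/L)$ over $N=J_1,\dots,J_L$. With $\varepsilon$ small and $L$ large it follows that
$$\sum_jm_jW(b(t_j+h_0U))\le b^{-1}+C\quad\text{for }b\le\theta.\tag{4.3}$$

By (2.8), (2.9), (4.2) and (4.3), the left side of (3.3) is now at least $\{\theta-\theta^2-o(1)\}\lambda_n$ for all $b\le\theta$. Hence $H_n\ge\theta h_0$ for large $n$. Letting $\theta\uparrow1$ finishes the proof. ∎

## 5. Higher dimensions

Models inserted for $g$ in (1.1) need not be difference densities. We therefore also consider the larger class $\mathcal G$ of continuous symmetric densities $g$ with covariance twice the identity and with non-negative integrable transform. Let $H_n^+\ge H_n$ be the supremum of the global minimisers of (1.1) over $g\in\mathcal G$.

**Theorem 3.** *Fix $d\ge5$ and let $n$ be large. For the spherical Epanechnikov kernel,*
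$$cn^{-1/(2d)}\le H_n\le H_n^+\asymp n^{-1/(2d+1)}.$$
*For the uniform kernel on the ball,*
$$cn^{-1/(3d)}\le H_n\le H_n^+\asymp n^{-1/(3d+2)}.$$

For the upper bounds, note that (K2) holds with $\alpha<d$. Then (2.5) and (4.1) give $nh_0^{d+4}\le Ch_0^{-4(d-\alpha)/(\nu+1)}$, that is,
$$h_0\le Cn^{-1/\bar d},\qquad\bar d=d+\frac{2(d+1)}{\nu+1}.$$
Apart from (2.6), which is not needed here, Lemma 2 and the Proposition use only that $g\in\mathcal G$. So the bound applies to $H_n^+$. Its sharpness for $H_n^+$ is proved in A.5.

The lower bound for $H_n$ is proved in A.4. The density is a normal one in which many small regions carry blurred cubic lattices. A single lattice would favour many small bandwidths too, so the spacing varies between regions. Because squared lengths in $\mathbb Z^d$ are integers, the spacings can be chosen so that their effects add up at one large bandwidth and cancel below half of it.

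## 6. Concluding comments

*6.1. Corrections to the normal reference rule.* On the line, the largest upward correction that can be needed tends to the factor 1.080 for the normal kernel. The limit exceeds 1.19 for the Epanechnikov kernel, and it is infinite for the uniform kernel. With the Epanechnikov kernel on $[-\frac12,\frac12]$, the multiplier of $\sigma n^{-1/5}$ is 4.69 for the normal reference rule and 5.06 for Terrell's rule. The true limiting maximum is above 5.57, which exceeds every entry of Hjort's table.

*6.2. Position and depth of the minimum.* The theorems concern where the minimum lies. When $\Lambda(K)>1$, (3.3) shows that a search restricted to $h\le h_T$ can lose a fixed fraction of the MISE, however large $n$ is. It never loses more than a constant factor, also under (K2). Indeed, if $h_0>h_T$, then $\beta(h_Tt)\le C\beta(h_0t)$, and the variance at $h_T$ is $O(h_T^4)$, which is at most a constant times the squared bias at $h_0$.

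*6.3. Open questions.* We have not computed $\Lambda(K)$ for the Epanechnikov kernel, and the exact exponent of $H_n$ in Theorem 3 remains open. The result for $H_n^+$ shows that a better upper bound would have to use more about difference densities than $g\ge0$ and $\hat g\ge0$.

## Appendix: Remaining proofs

*A.1. Proof of Lemma 1.* Only the lower bound needs an argument. The function $V=2K-K*K$ has transform $W$, and $|V(v)-V(0)|\le C|v|^\gamma$ for some $0<\gamma\le1$. Under (K1) this follows by Fourier inversion. Under (K2) it holds because $K$ is bounded, of bounded variation, and smooth near zero. Put
$$q(t)=\int V(v/t)e^{-|v|^2/2}\,dv=c_d\int_0^\infty W(u)u^{d-1}e^{-u^2/(2t^2)}\,du.$$

The convolution of two radially non-increasing functions is largest at zero (Anderson, 1955). So the integral of a centred Gaussian function against $K*K$ is at most its integral against $K$. This gives $q(t)\asymp\min(1,t^d)$. Furthermore,
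$$|tq'(t)|=\Big|\int\{V(v/t)-V(0)\}(d-|v|^2)e^{-|v|^2/2}\,dv\Big|\le Ct^{-\gamma}.$$

Now $s^\delta$ is a positive multiple of $\int_0^\infty(1-e^{-xs^2/2})x^{-1-\delta/2}\,dx$. Hence $t^d\Psi(t)$ is a positive multiple of
$$\int_0^\infty\{q(t)-q(t/\sqrt{1+x})\}\,x^{-1-\delta/2}\,dx.$$
Let $t\ge1$ and $\delta\le\gamma/2$. The difference in braces is $O(t^{-\gamma}\min(x,x^{\gamma/2}))$, so the range $x\le t^2$ contributes $O(t^{-\delta})$. The range $x>t^2$ contributes at least $(c/\delta-C)t^{-\delta}$. These constants do not depend on $\delta$, so the claim follows for $t\ge1$ when $\delta$ is small. On $t\le1$, $\Psi(t)$ converges uniformly to $t^{-d}q(t)\ge c$ as $\delta\to0$. ∎

*A.2. The Epanechnikov bound.* Here $\kappa(u)=3(\sin u-u\cos u)/u^3$. We check that $a=0.41$ and $\mu=\delta_t$, with $t=5\pi/2$, form a feasible pair. We need
$$W(bt)-W(t)\le z(b):=b^{-1}-1-0.41(1-b^4).$$
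Note that $W(t)>0$, that $\kappa$ decreases on $[0,3\pi/2]$, and that $\kappa\le0$ on $[3\pi/2,2\pi]$. The following table then covers $b\le0.8$.

| range of $b$ | upper bound for $W(bt)$ | lower bound for $z(b)$ |
|---|---|---|
| $(0,0.4]$ | $1$ | $1.09$ |
| $[0.4,0.5]$ | $W(\pi)<0.52$ | $0.59$ |
| $[0.5,0.6]$ | $W(5\pi/4)<0.21$ | $0.25$ |
| $[0.6,0.8]$ | $0$ | $0$ |

For $b\ge0.8$, convexity gives $z(b)\ge-0.64(1-b)$. Write $u=bt=t-s$, with $0\le s\le\pi/2$. Then
$$\kappa(t)-\kappa(u)\ge s\Big\{\frac{3\sin s}{su^2}-\frac9{u^4}\Big\}.$$
The function $(\sin s)/(su^2)$ is log-concave in $s$ and exceeds 0.0161 at both endpoints, while $9/u^4<0.0058$. So $\kappa(t)-\kappa(u)\ge0.33(1-b)$. Multiplying by $2-\kappa(t)-\kappa(u)>1.98$ gives $W(t)-W(u)\ge0.65(1-b)$. ∎

*A.3. Proof of the Proposition.* Since $g\ge0$, we have
$$\int\hat Q\,d\mu\ge0\quad\text{for every radial integrable }Q\ge0.\tag{A.1}$$
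Fix a radial integrable $F\ge c(1+|x|)^{-d-1}$ whose transform is supported in the unit ball. One such $F$ is the convolution of $(1+|x|)^{-d-1}$ with a radial band-limited density.

As $K\le CF$, (A.1) gives $\int W\,d\mu\le2\int\kappa\,d\mu\le C\mu(0,1]$. Then (2.4) with $b=1/T$, together with (2.5), yields
$$\mu(0,T]\le C(D/h_0^4+T^d)\quad\text{for all }T\ge1.\tag{A.2}$$

We next remove the frequencies above $T$. This step combines the classical smoothing argument from lattice point counting with the decay of the transform of surface measure, as used by Falconer (1985).

Let $0\le\chi\le1$ be smooth, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$, and let $L$ have transform $\chi(|t|)$. Convolution with $L_{1/T}$ preserves polynomials. Let $v$ be at distance $\ell>0$ from the unit sphere, and let $P$ be the polynomial that agrees with $K$ near $v$. Then $(K-P)(v-z)$ vanishes for $|z|<\ell$ and is $O(|z|^\nu(1+|z|)^\nu)$ in general. Hence
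$$|K-K*L_{1/T}|(v)\le CT^{-\nu}(1+T\ell)^{-d-1}\le CT^{-\nu-1}(\sigma*F_{1/T})(v),$$
where $\sigma$ is the uniform distribution on the sphere. The second inequality uses the cap of radius $1/T$ nearest to $v$.

Since $|\hat\sigma(t)|\le C(1+t)^{-(d-1)/2}$, (A.1) and (A.2) give
$$\begin{aligned}\int\kappa(t)\{1-\chi(t/T)\}\,d\mu&\le CT^{-\nu-1}\int_{(0,T]}(1+t)^{-(d-1)/2}\,d\mu\\&\le C\{T^{-\nu-1}D/h_0^4+T^{d-\alpha}\}.\end{aligned}\tag{A.3}$$

Now average (2.4) over a probability distribution for $b$. It has density $\rho b^{\alpha-1}$ on $[1/(2BT),b_0]$, and its remaining mass sits at $b_0$. The constant $b_0$ is so small that this atom is at least $\frac12$. Let $\bar\Psi(t)$ be the average of $\Psi(bt)$. We claim that, for small $b_0$ and all large $T$,
$$\bar\Psi(t)\ge2\kappa(t)\chi(t/T)-\kappa(t)^2+(1-\eta)\beta(t)1\{t\le1\}.\tag{A.4}$$
Choose $t_1\ge1$ such that $2|\kappa(t)|\le\frac12\min_{[0,B]}\Psi$ for $t\ge t_1$. There are four ranges.

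- For $t\le t_1$, $\bar\Psi-W\ge\beta-Cb_0^4t^4\ge(1-\eta)\beta$ if $b_0$ is small.
- For $t_1<t\le B/b_0$, the atom gives $\bar\Psi\ge2|\kappa|$.
- For $B/b_0<t\le2T$, the density gives $\bar\Psi(t)\ge\rho t^{-\alpha}\int_{1/B}^B\Psi(u)u^{\alpha-1}\,du\ge2|\kappa(t)|$.
- For $t>2T$, the right side of (A.4) is non-positive.

Integrating (A.4), and using (A.3) and the averaged (2.4), we get
$$(1-\eta)D\le\tau b_0^{-d}+\tau\rho\int_{1/(2BT)}^1b^{\alpha-d-1}\,db+C\{T^{-\nu-1}D/h_0^4+T^{d-\alpha}\}.$$
Take $T=C_1h_0^{-4/(\nu+1)}$ with $C_1$ large. Then $T$ is large, since $h_0$ is bounded, and the term in $D$ on the right is at most $\eta D$. This gives (4.1). ∎

*A.4. The lattice construction.* Write $e(x)=e^{2\pi ix}$. For a small fixed $\varepsilon$, put
$$M=n^{4/\{d(\nu+3)\}},\qquad h_0=\varepsilon M^{-(\nu+1)/4},\qquad\text{so that}\quad nh_0^d=\varepsilon^dM^{d/2}.$$
It suffices to find $f\in\mathcal F$ with no optimal bandwidth in $(0,h_0/2]$. Call a quantity negligible if it is $O(M^{-j})$ for every $j$. Outside negligible and $o(1)$ terms, constants do not depend on $\varepsilon$.

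*The density.* Let $\psi$ be smooth and radial, with $0\le\psi\le1$, and positive exactly on the open unit ball. Put $\Phi=\psi*\psi$, and $c_k=\Phi(2k/\sqrt{3M})/\Phi(0)$ for $k\in\mathbb Z^d$. These coefficients vanish for $|k|^2\ge3M$ and are bounded below for $|k|^2\le2M$. Since $\Phi$ is positive definite,
$$P(x)=\sum_{k\ne0}c_ke(k\cdot x)\ge-1.$$
Let $w$ be a non-zero smooth function supported in $(1,2)$, with $0\le w\le1$, and let $r_0=\alpha/4+1/8$. For $r\in(\mathbb Z+r_0)\cap(M,2M)$, put
$$p_r(z)=w(r/M)^{1/2}\psi(z)P(2\sqrt r\,z).$$

Assign to each $r$ its own $N=\lfloor(4h_0)^{-d}/(2M)\rfloor$ points of $4h_0\mathbb Z^d\cap[0,1]^d$. Note that $N\to\infty$, since $d\ge5$. Let $p(x)$ be $c_*$ times the sum of $p_r((x-x_0)/h_0)$ over all $r$ and their points $x_0$. Here $c_*$ is half the minimum of the standard normal density on $[-1,2]^d$, so that $p\ge-c_*$.

Every term of $p_r$ oscillates at frequency at least $\sqrt M$. Integration by parts shows that the moments of $p$ of order at most two are negligible. Choose a multiple $f_0$ of a normal density such that $f=f_0+p$ has mass one, mean zero and identity covariance. Then $f_0$ tends to the standard normal density, so $f\ge0$ for large $n$, and $f\in\mathcal F$.

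*Its MISE.* By the same integration by parts, the cross terms in $g$ between $f_0$ and $p$ are uniformly negligible. So are those between different $k$ within one region. Different regions do not contribute to $g(h_0y)$ for $|y|\le2$. For such $y$, the contribution of $p$ is therefore
$$\frac\gamma M\sum_rw(r/M)\sum_{k\ne0}c_k^2\,\Phi(y)\,e(2\sqrt r\,k\cdot y)+\text{negligible},\tag{A.5}$$
where $\gamma=c_*^2NMh_0^d\asymp1$. Its contribution to $\int K(v)g(bh_0v)\,dv$, for $b\le1$, is $\gamma Z(b)$ up to negligible terms, with
$$Z(b)=\sum_{k\ne0}\frac{c_k^2}M\sum_rw(r/M)J_b(4\pi b|k|\sqrt r),\qquad J_b(u)=\int K(v)\Phi(bv)\cos(uv_1)\,dv.$$
We claim that
$$Z(1)\ge cM^{-\nu-1},\qquad|Z(b)|\le C(b\sqrt M)^{-d}\quad\text{for }b\le\tfrac12.\tag{A.6}$$

Integrating out $v_2,\dots,v_d$ in $J_b$ leaves $(1-v_1^2)^{\alpha-1}$ times an even positive function, smooth on $[-1,1]$ uniformly in $b\le1$. Endpoint asymptotics (Erdélyi, 1956, Ch. 2) give $J_b(u)=\mathrm{Re}\{e^{iu}a_b(u)\}$ for $u\ge1$, where
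$$|a_b^{(j)}(u)|\le C_ju^{-\alpha-j},\qquad a_1(u)=A_1e^{-i\pi\alpha/2}u^{-\alpha}\{1+O(1/u)\},\quad A_1>0.$$

Fix $k$ with $c_k\ne0$, and put $\xi=b|k|/\sqrt M\le\sqrt3\,b$. If $M\xi<1$, we simply use $|J_b|\le C$. Otherwise, Poisson summation writes $M^{-1}$ times the sum over $r$ as the real part of
$$\sum_{m\in\mathbb Z}e(mr_0)\int w(x)\,a_b(4\pi M\xi\sqrt x)\,e\{M(2\xi\sqrt x-mx)\}\,dx.$$
The phase has derivative $M(\xi/\sqrt x-m)$. Repeated integration by parts shows that the term $m=0$ is $O((M\xi)^{-j})$ for every $j$, and that the terms $m\ne0,1$ have a negligible sum. The term $m=1$ is negligible too when $\xi\le\sqrt3/2$.

For $b\le\frac12$ this covers all terms. The second part of (A.6) follows, since
$$\sum_{k\ne0}(1+b|k|\sqrt M)^{-d-1}\le C(b\sqrt M)^{-d}.$$

For $b=1$ we have $M\xi\ge\sqrt M$, so only the terms with $m=1$ and $\xi>\sqrt3/2$ remain. The stationary point is $x=\xi^2$. There the phase equals $M\xi^2=|k|^2$, which is an integer, and its second derivative is $-M/(2\xi^2)$. By stationary phase (Stein, 1993, Ch. VIII), the term equals
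$$e(r_0)\,e^{-i\pi(\alpha/2+1/4)}\,A_1w(\xi^2)(4\pi M\xi^2)^{-\alpha}\,\xi\,(2/M)^{1/2}+O(M^{-\alpha-3/2}).$$
The choice of $r_0$ makes the leading expression non-negative for every $k$. Summing over $k$ gives $Z(1)\ge cM^{d/2-\alpha-1/2}=cM^{-\nu-1}$. This proves (A.6).

*The comparison.* The contribution of $p$ to the $K*K$ term of (1.1) is $(1-n^{-1})R(K_h*p)\ge0$. The transform of $(K*K)\Phi$ is $O(u^{-2\alpha})$, and $2\alpha>d$. So by (A.5), this contribution is $O(M^{-\alpha})=o(M^{-\nu-1})$ at $h=h_0$. The contribution of $f_0$ to the integral in (1.1) is $-R(f_0)+O(h_0^4+1/n)$ for $h\le h_0$.

Altogether, for $b\le\frac12$,
$$\mathrm{MISE}(bh_0)-\mathrm{MISE}(h_0)\ge\{\tfrac12R(K)\varepsilon^{-d}-C\}(b\sqrt M)^{-d}+\{c-C\varepsilon^4-o(1)\}M^{-\nu-1}.$$
This is positive for small $\varepsilon$ and large $n$. Hence $H_n\ge h_0/2=\frac12\varepsilon n^{-(\nu+1)/\{d(\nu+3)\}}$. ∎

*A.5. The lower bound for $H_n^+$.* Put $h_0=\varepsilon n^{-1/\bar d}$ with $\varepsilon<1$, and define $T$ by $T^{(d+1)/2}=nh_0^d$. Then $T\to\infty$ and $h_0^4\le\varepsilon^4T^{-\nu-1}$. With $w$ as in A.4, let $Q$ have transform $w(|t|/T)\cos(|t|-\pi\alpha/2)$.

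The decay of $\hat\sigma$ gives $|Q(y)|\le CT^{(d+1)/2}$ for $|y|\ge\frac12$. For $|y|\le\frac12$ and for $|y|\ge2$, the phases $|t|\pm t\cdot y$ have no stationary points, so $Q(y)=O(\{T(1+|y|)\}^{-j})$ for every $j$. By (2.1),
$$\int KQ\ge cT^{d-\alpha},\qquad\int(K*K)Q=O(1).$$

Let $\phi$ be the standard normal density, and put
$$g=(1-\lambda/n)g_0+(\lambda/n)\{\phi_{h_0/T}+e^{-2}Q_{h_0}\}.$$
Here $g_0$ is a spherical $t$ density with three degrees of freedom, scaled to give $g$ the required covariance. All moments of $Q$ vanish. Both $g_0$ and the function in braces have non-negative transforms. Also $|Q_{h_0}|/n\le Cg_0$. So $g\in\mathcal G$ for a small fixed $\lambda$, which we also take below $R(K)/(2\sup K)$.

For $h\le h_0/2$, the first term of (1.1) outweighs the effect of $\phi_{h_0/T}$ on the $K$ term. The effect of $Q_{h_0}$ on that term is smaller than any power of $1/n$, and the braces contribute non-negatively to the $K*K$ term. Hence
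$$\mathrm{MISE}(h)-g(0)\ge-g_0(0)-O(1/n).$$
On the other hand,
$$\mathrm{MISE}(h_0)-g(0)\le-g_0(0)+Ch_0^4+CT^{-(d+1)/2}-cT^{-\nu-1}.$$
Since $(d+1)/2>\nu+1$, the second bound is below the first for small $\varepsilon$ and large $n$. Thus $H_n^+\ge h_0/2$, which completes the proof of Theorem 3. ∎

## References

Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society* **6**, 170–176.

Byholt, M. and Hjort, N.L. (1996). Sometimes nonparametrics beat parametrics, even when the model is right. arXiv:2603.18590.

Chacón, J.E., Montanero, J., Nogales, A.G. and Pérez, P. (2007). On the existence and limit behavior of the optimal bandwidth for kernel density estimation. *Statistica Sinica* **17**, 289–300.

Erdélyi, A. (1956). *Asymptotic Expansions.* Dover, New York.

Falconer, K.J. (1985). On the Hausdorff dimensions of distance sets. *Mathematika* **32**, 206–212.

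Hjort, N.L. (1999). Towards semiparametric bandwidth selectors for kernel density estimators. arXiv:2602.13518.

Hjort, N.L. and Ushakov, N.G. (1999). Upper bounds for the I-MSE and max-MSE of kernel density estimators. arXiv:2602.20815.

Marron, J.S. and Wand, M.P. (1992). Exact mean integrated squared error. *Annals of Statistics* **20**, 712–736.

Rudin, W. (1959). Some theorems on Fourier coefficients. *Proceedings of the American Mathematical Society* **10**, 855–859.

Stein, E.M. (1993). *Harmonic Analysis.* Princeton University Press.

Terrell, G.R. (1990). The maximal smoothing principle in density estimation. *Journal of the American Statistical Association* **85**, 470–477.

Terrell, G.R. and Scott, D.W. (1985). Oversmoothed nonparametric density estimates. *Journal of the American Statistical Association* **80**, 209–214.

Watson, G.S. and Leadbetter, M.R. (1963). On the estimation of the probability density, I. *Annals of Mathematical Statistics* **34**, 480–491.
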